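# A SHORT CONVERGENCE PROOF FOR AN INERTIAL PARALLEL-TYPE SUBGRADIENT EXTRAGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the weak convergence theorem of Promkam, Kheawborisut and Khuangsatung for finitely many monotone, Lipschitz continuous variational inequalities with a common solution in a real Hilbert space. In their method, the next iterate and the next extrapolated point lie on the same segment between two points already computed. As a result, the larger of their distances to a solution is eventually nonincreasing. This observation replaces the inertial energy function and the auxiliary lemma on second-order recursive inequalities. It also removes the monotonicity assumptions on the parameters: the inertial factors $\theta_n\ge0$ and relaxation factors $\alpha_n$ need only satisfy $\inf\alpha_n>0$ and $\sup\alpha_n(1+\theta_{n+1})<1$. The same inequality gives linear convergence if one operator is strongly monotone, and covers the extension to a quasi-nonexpansive mapping under the usual demiclosedness condition.

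**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 65K15.

**Keywords:** Subgradient extragradient method, inertial method, variational inequality, fixed point problem.

## 1. Introduction

In what follows, $H$ denotes a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$.

A mapping $S:H\to H$ is *quasi-nonexpansive* if its fixed point set $\mathrm{Fix}(S)$ is nonempty and $\|Sx-p\|\le\|x-p\|$ whenever $x\in H$ and $p\in\mathrm{Fix}(S)$. We say that $I-S$ is *demiclosed at zero* if $q\in\mathrm{Fix}(S)$ whenever $x_n$ tends weakly to $q$ and $\|x_n-Sx_n\|\to0$.

The *variational inequality problem* for $A:H\to H$ asks for an element of

$$\mathrm{VI}(C,A):=\{p\in C:\langle Ap,x-p\rangle\ge0\ \text{ for all }x\in C\}.$$

For monotone, Lipschitz continuous $A$, the classical approach is the extragradient method of Korpelevich [9], which projects twice onto $C$ in each iteration. In 2011, Censor et al. [5] showed that a half-space suffices for the second projection:

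$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\\ T_n=\{z\in H:\langle x_n-\lambda Ax_n-y_n,z-y_n\rangle\le0\},\\ x_{n+1}=P_{T_n}(x_n-\lambda Ay_n).\end{cases}\tag{1.1}$$

In 2020, Suantai et al. [17] used parallel steps of this kind to treat several operators at once. Shehu et al. [16] combined (1.1) with adaptive step sizes and with inertia in the spirit of Polyak [14]. Their iteration has the form

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nv_n,\tag{1.2}$$

where $v_n$ is the result of one subgradient extragradient step from $w_n$.

In 2026, Promkam et al. [15] took $v_n$ in (1.2) to be an average of relaxed steps for monotone, Lipschitz continuous operators $A_1,\dots,A_N$. Their main theorem [15, Theorem 3.5] gives weak convergence to a common solution, provided one exists and, for some $\alpha,\delta>0$,

$$0\le\theta_n\le\theta_{n+1}\le1,\qquad \alpha\le\alpha_n\le\alpha_{n+1}<\frac1{2+\delta}.\tag{1.3}$$

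Their proof uses the energy technique that goes back to Alvarez and Attouch [1] and is standard for inertial methods (see, e.g., [4, 11]). For a solution $p$, one shows that

$$\Gamma_n=\|x_n-p\|^2-\alpha_n\theta_n\|x_{n-1}-p\|^2+\alpha_n\theta_n(1+\theta_n)\|x_n-x_{n-1}\|^2\tag{1.4}$$

is eventually nonincreasing. Because $\Gamma_n$ contains a negative term, a separate recursion is needed to bound it from below. One then derives $\sum\|x_{n+1}-x_n\|^2<\infty$ and applies a lemma on second-order recursive inequalities [10] to see that $\|x_n-p\|$ converges.

In fixed point theory, (1.2) is known as the reflected Krasnosel'skiĭ–Mann iteration. The closest general result known to us is that of Cortild and Peypouquet [6, Proposition 2.1 and Theorem 2.1], whose Section 3.3 surveys earlier work such as [7]. For (1.2), they assume that $\theta_n\le1$, that $\{\alpha_n\theta_n\}$ is nondecreasing, and that a compatibility inequality holds. For constant parameters their inequality reduces to $\alpha(1+\theta)<1$, so this threshold is not new.

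The purpose of this paper is to prove the theorem of [15] without (1.4). Our starting point is that (1.2) gives

$$w_{n+1}=x_n+\alpha_n(1+\theta_{n+1})(v_n-x_n).$$

Under (1.3) the coefficient is less than one, so both $x_{n+1}$ and $w_{n+1}$ lie on the segment $[x_n,v_n]$. A ball centered at a solution that contains $x_n$ and $w_n$ also contains $v_n$ (for large $n$), and hence contains $x_{n+1}$ and $w_{n+1}$. A quantitative form of this remark, Lemma 3.4, is all the analysis that the inertial term requires.

Both ingredients have precedents. Rewriting extrapolation as averaging is familiar from accelerated gradient methods (see [2] and, for a recent account, [8, Section 3.3]). Tracking the largest error among several stored points is a standard device for asynchronous iterations [3]. The contribution here is their combination for (1.2), which we have not found in the literature. The one-step estimate in Lemma 3.5 is the usual one from [5, 16], and the final passage to the limit follows Minty [12] and Opial [13]. We prove all of these, so that only textbook Hilbert space facts are assumed.

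Section 2 collects those facts. Section 3 proves the three convergence theorems of [15] under weaker conditions on the parameters. Section 4 contains two examples, and Section 5 concludes.

## 2. Preliminaries

We write $\to$ for convergence in norm and $\rightharpoonup$ for weak convergence.

**Definition 2.1.** An operator $A:H\to H$ is:

(i) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$;

(ii) *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in H$;

(iii) *$L$-Lipschitz continuous*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$.

A nonempty closed convex set $K\subset H$ is weakly closed, and its projection satisfies

$$\langle x-P_Kx,z-P_Kx\rangle\le0,\qquad\forall x\in H,\ z\in K.\tag{2.1}$$

Expanding the squares gives, for $x,y,p\in H$ and $t\in\mathbb R$,

$$2\langle x-p,y-p\rangle=\|x-p\|^2+\|y-p\|^2-\|x-y\|^2,\tag{2.2}$$

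$$\|(1-t)x+ty-p\|^2=(1-t)\|x-p\|^2+t\|y-p\|^2-t(1-t)\|x-y\|^2.\tag{2.3}$$

**Lemma 2.2.** ([13]) *Let $\emptyset\ne\Omega\subset H$. If $\|x_n-p\|$ converges for each $p\in\Omega$ and all weak sequential cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to an element of $\Omega$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak sequential cluster points $q,q'$ coincide. The quantity

$$2\langle x_n,q-q'\rangle=\|x_n-q'\|^2-\|x_n-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Taking its limit along the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. □

## 3. Main result

We first state the hypotheses and recall the method of [15]. The index $i$ always ranges over $1,\dots,N$.

**Assumption 3.1.**

(a) The set $C\subset H$ is nonempty, closed and convex.

(b) Each $A_i:H\to H$ is monotone and $L$-Lipschitz continuous.

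(c) $F:=\bigcap_{i=1}^N\mathrm{VI}(C,A_i)\ne\emptyset$.

(d) There are constants $\alpha>0$ and $\sigma<1$ such that, for all $n\ge1$,
$$\theta_n\ge0,\qquad\alpha_n\ge\alpha,\qquad\alpha_n(1+\theta_{n+1})\le\sigma.$$

(e) $a_i>0$ and $\sum_{i=1}^Na_i=1$.

(f) $0\le\beta_n\le d$ for all $n\geq1$, with a constant $d<1$.

**Algorithm 1** ([15]).

**Initialization:** Take $\mu\in(0,1)$, $\lambda_1^i>0$ and $x_0,x_1\in H$. For $n\ge1$, perform the following steps.

**Step 1.** Put

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n^i=P_C(w_n-\lambda_n^iA_iw_n),$$

$$\lambda_{n+1}^i=\begin{cases}\min\left\{\dfrac{\mu\|w_n-y_n^i\|}{\|A_iw_n-A_iy_n^i\|},\lambda_n^i\right\},&\text{if }A_iw_n\ne A_iy_n^i,\\[2mm] \lambda_n^i,&\text{otherwise.}\end{cases}\tag{3.1}$$

**Step 2.** With $T_n^i=\{z\in H:\langle w_n-\lambda_n^iA_iw_n-y_n^i,z-y_n^i\rangle\le0\}$, put

$$z_n^i=P_{T_n^i}(w_n-\lambda_n^iA_iy_n^i),\qquad u_n^i=\beta_nw_n+(1-\beta_n)z_n^i.$$

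**Step 3.** Put

$$v_n=\sum_{i=1}^Na_iu_n^i,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nv_n.$$

**Remark 3.2.** The hypotheses of [15] imply Assumption 3.1. Take $L$ to be the largest of the Lipschitz constants, and note that (1.3) gives (d) with $\sigma=2/(2+\delta)$. The conditions imposed there on $a_i$ and $\beta_n$ are special cases of (e) and (f).

We study the infinite sequence and omit the stopping test "$x_n=w_n=y_n^i$ for all $i$". If that test is met, then $x_n\in F$ by (2.1).

**Remark 3.3.** The quotient in (3.1) is at least $\mu/L$. Thus $\{\lambda_n^i\}$ is nonincreasing and bounded below by $\min\{\lambda_1^i,\mu/L\}$, so it has a limit $\lambda^i>0$. Rule (3.1) also gives $\lambda_{n+1}^i\|A_iw_n-A_iy_n^i\|\le\mu\|w_n-y_n^i\|$. Fix $\rho\in(\mu,1)$. Since $\lambda_n^i/\lambda_{n+1}^i\to1$, there is $n_0\ge1$ such that

$$\lambda_n^i\|A_iw_n-A_iy_n^i\|\le\rho\|w_n-y_n^i\|\qquad\text{for all }n\ge n_0\text{ and all }i.\tag{3.2}$$

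The next lemma is the key step. It does not depend on how $v_n$ is computed.

**Lemma 3.4.** *Let $\{x_n\},\{w_n\},\{v_n\}\subset H$ satisfy (1.2), with parameters as in Assumption 3.1(d). Suppose that $p\in H$ and $r_n\ge0$ satisfy*

$$\|v_n-p\|^2\le\|w_n-p\|^2-r_n,\qquad\forall n\ge n_0.\tag{3.3}$$

*Then $M_n:=\max\{\|x_n-p\|^2,\|w_n-p\|^2\}$ satisfies*

$$M_{n+1}\le M_n-\alpha r_n-\alpha(1-\sigma)\|x_n-v_n\|^2,\qquad\forall n\ge n_0.\tag{3.4}$$

*Moreover, $r_n\to0$, $w_n-x_n\to0$, and $\|x_n-p\|$ converges.*

*Proof.* By (1.2),

$$x_{n+1}=x_n+\alpha_n(v_n-x_n),\qquad w_{n+1}=x_n+\alpha_n(1+\theta_{n+1})(v_n-x_n).$$

Each of these points has the form $(1-t)x_n+tv_n$ with $t\in[\alpha,\sigma]$. For such $t$, (2.3) and (3.3) give

$$\|(1-t)x_n+tv_n-p\|^2\le(1-t)M_n+t(M_n-r_n)-t(1-t)\|x_n-v_n\|^2,$$

and (3.4) follows.

Since $M_n\ge0$, inequality (3.4) shows that $M_n$ converges, $r_n\to0$ and $x_n-v_n\to0$. Hence $\|w_{n+1}-x_{n+1}\|\le\|x_n-v_n\|\to0$. Finally,

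$$0\le\sqrt{M_n}-\|x_n-p\|\le\|w_n-x_n\|\to0,$$

so $\|x_n-p\|$ converges. □

To verify (3.3), we use the standard estimate for one subgradient extragradient step.

**Lemma 3.5.** *Let Assumption 3.1 hold, let $p\in F$, and set*

$$e_n^i:=(1-\rho)\big(\|w_n-y_n^i\|^2+\|z_n^i-y_n^i\|^2\big)+2\lambda_n^i\langle A_iy_n^i,y_n^i-p\rangle.$$

*Both terms of $e_n^i$ are nonnegative, and*

$$\|z_n^i-p\|^2\le\|w_n-p\|^2-e_n^i,\qquad\forall n\ge n_0.\tag{3.5}$$

*Proof.* We suppress the indices $n$ and $i$. Since $y\in C$, monotonicity gives $\langle Ay,y-p\rangle\ge\langle Ap,y-p\rangle\ge0$.

By (2.1), $C\subset T$, and so $p\in T$. Applying (2.1) to $P_T$, and then using $z\in T$, we have

$$\langle w-\lambda Ay-z,p-z\rangle\le0,\qquad\langle w-\lambda Aw-y,z-y\rangle\le0.$$

Their sum can be written as

$$\langle w-z,p-z\rangle+\langle w-y,z-y\rangle\le\lambda\langle Aw-Ay,z-y\rangle-\lambda\langle Ay,y-p\rangle.$$

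By (2.2), twice the left-hand side equals $\|z-p\|^2-\|w-p\|^2+\|w-y\|^2+\|z-y\|^2$. By (3.2),

$$2\lambda\langle Aw-Ay,z-y\rangle\le2\rho\|w-y\|\|z-y\|\le\rho\big(\|w-y\|^2+\|z-y\|^2\big).$$

This proves (3.5). □

We can now prove the main theorem. By Remark 3.2, it contains [15, Theorem 3.5].

**Theorem 3.6.** *Under Assumption 3.1, the sequence $\{x_n\}$ of Algorithm 1 converges weakly to an element of $F$.*

*Proof.* Let $p\in F$. Convexity of the squared norm and (3.5) give, for $n\ge n_0$,

$$\|v_n-p\|^2\le\beta_n\|w_n-p\|^2+(1-\beta_n)\sum_{i=1}^Na_i\|z_n^i-p\|^2\le\|w_n-p\|^2-r_n,\tag{3.6}$$

where $r_n:=(1-d)\sum_{i=1}^Na_ie_n^i$. By Lemma 3.4, $\|x_n-p\|$ converges, $w_n-x_n\to0$ and $r_n\to0$. The last limit implies $w_n-y_n^i\to0$ for every $i$.

Now let $x_{n_k}\rightharpoonup q$ and fix $i$. Then $y_{n_k}^i\rightharpoonup q$, so $q\in C$. For $x\in C$ and $n\ge n_0$, we use monotonicity, (2.1) and (3.2), in that order:

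$$\begin{aligned}\lambda_n^i\langle A_ix,x-y_n^i\rangle&\ge\lambda_n^i\langle A_iy_n^i,x-y_n^i\rangle\\&\ge\langle w_n-y_n^i-\lambda_n^i(A_iw_n-A_iy_n^i),x-y_n^i\rangle\\&\ge-(1+\rho)\|w_n-y_n^i\|\,\|x-y_n^i\|.\end{aligned}$$

The last expression tends to zero, because $\{y_n^i\}$ is bounded. Since $\lambda^i>0$, passing to the limit along $\{n_k\}$ gives $\langle A_ix,x-q\rangle\ge0$ for all $x\in C$. Replace $x$ by $q+t(x-q)$ with $t\in(0,1]$, divide by $t$ and let $t\to0$. We obtain $\langle A_iq,x-q\rangle\ge0$. Thus $q\in F$, and Lemma 2.2 completes the proof. □

Strong convergence, with a rate, also follows from (3.4).

**Theorem 3.7.** *Let Assumption 3.1 hold, and let at least one $A_j$ be $\eta$-strongly monotone. Then $F$ consists of one point $p$, and there is $\kappa\in(0,1)$ such that the sequence of Algorithm 1 satisfies*

$$\|x_n-p\|^2\le(1-\kappa)^{n-n_0}M_{n_0},\qquad\forall n\ge n_0.$$

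*Proof.* Let $p\in F$. Strong monotonicity gives $\langle A_jy_n^j,y_n^j-p\rangle\ge\eta\|y_n^j-p\|^2$. Hence

$$e_n^j\ge(1-\rho)\|w_n-y_n^j\|^2+2\eta\lambda^j\|y_n^j-p\|^2\ge\tfrac12\min\{1-\rho,2\eta\lambda^j\}\|w_n-p\|^2.$$

Thus $r_n\ge\gamma\|w_n-p\|^2$ in (3.6), for a constant $\gamma>0$. For $n\ge n_0$, (3.6) also gives $\|x_n-p\|\le\|x_n-v_n\|+\|w_n-p\|$, so

$$M_n\le2\big(\|x_n-v_n\|^2+\|w_n-p\|^2\big).$$

Now (3.4) yields $M_{n+1}\le(1-\kappa)M_n$ with $\kappa=\frac\alpha2\min\{\gamma,1-\sigma\}$. This proves the estimate. Since $x_n\to p$ and $p\in F$ was arbitrary, $F=\{p\}$. □

**Remark 3.8.**

(i) Lemma 3.4 replaces displays (3.12)–(3.30) of [15] and the lemma from [10] on which they rely. It also gives $r_n\to0$ directly, so the residuals need not be recovered by the separate argument in displays (3.31)–(3.35) of that paper.

(ii) Theorem 3.7 strengthens [15, Theorem 3.6], where every $A_i$ is strongly monotone and no rate is given. The condition $F\ne\emptyset$ is not listed in that statement, but its conclusion presupposes it. It is not automatic, as $A_1x=x-1$ and $A_2x=x+1$ on $C=\mathbb R$ show.

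We turn to the version of the method that also seeks a fixed point of a mapping $S:H\to H$.

**Algorithm 2** ([15]). Proceed as in Algorithm 1, again without a stopping test, but in Step 2 take

$$u_n^i=\beta_nw_n+(1-\beta_n)Sz_n^i.$$

Remark 3.3 and Lemma 3.5 remain valid, since they do not involve $u_n^i$. The following result contains [15, Theorem 3.9].

**Theorem 3.9.** *Let Assumption 3.1 hold, with $\beta_n\ge c>0$ for all $n$. Suppose that $S$ is quasi-nonexpansive, $I-S$ is demiclosed at zero, and $\Omega:=F\cap\mathrm{Fix}(S)\ne\emptyset$. Then the sequence $\{x_n\}$ of Algorithm 2 converges weakly to an element of $\Omega$.*

*Proof.* Let $p\in\Omega$ and $n\ge n_0$. By (2.3), quasi-nonexpansiveness and (3.5),

$$\|u_n^i-p\|^2\le\|w_n-p\|^2-(1-\beta_n)e_n^i-\beta_n(1-\beta_n)\|w_n-Sz_n^i\|^2.$$

Averaging over $i$ gives (3.3) with

$$r_n=(1-d)\sum_{i=1}^Na_i\big(e_n^i+c\|w_n-Sz_n^i\|^2\big).$$

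By Lemma 3.4, $\|x_n-p\|$ converges, and the differences $w_n-x_n$, $w_n-y_n^i$, $z_n^i-y_n^i$ and $w_n-Sz_n^i$ all tend to zero.

Let $x_{n_k}\rightharpoonup q$. The second paragraph of the proof of Theorem 3.6 applies unchanged and shows that $q\in F$. Also, $z_{n_k}^1\rightharpoonup q$ and $z_n^1-Sz_n^1\to0$, so $q\in\mathrm{Fix}(S)$. Lemma 2.2 gives the result. □

## 4. Numerical examples

Both examples use exact arithmetic, and neither is needed for the proofs. In each, $H=C=\mathbb R$, $N=2$ and $a_1=a_2=\frac12$.

**Example 4.1.** This example shows why Lemma 3.4 uses a maximum. In Algorithm 1, take $A_1=A_2=I$, so that $F=\{0\}$, and choose

$$\mu=\tfrac34,\quad\lambda_1^i=\tfrac12,\quad\theta_n=1,\quad\alpha_n=\tfrac14,\quad\beta_n=\tfrac15.$$

Then $\lambda_n^i=\frac12$, $z_n^i=\frac34w_n$ and $v_n=\frac45w_n$. Consequently,

$$x_{n+1}=\tfrac34x_n+\tfrac15w_n,\qquad w_{n+1}=\tfrac12x_n+\tfrac25w_n.$$

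**Table 1.** Iterates of Example 4.1 for $x_0=-1$ and $x_1=0$.

| $n$ | $x_n$ | $w_n$ | $\sqrt{M_n}$ |
|---|---|---|---|
| 1 | 0 | 1 | 1 |
| 2 | 0.2 | 0.4 | 0.4 |
| 3 | 0.23 | 0.26 | 0.26 |
| 4 | 0.2245 | 0.219 | 0.2245 |
| 5 | 0.212175 | 0.19985 | 0.212175 |

In Table 1, $|x_n|$ increases at first, while $M_n$ decreases. If instead $x_0=2$ and $x_1=1$, then $w_1=0$ and $w_2=\frac12$, so $|w_n|$ can increase as well.

**Example 4.2.** For Theorem 3.9, the bound $1$ on $\sigma$ cannot be replaced by a larger number. Take constant parameters $\alpha\in(0,1)$ and $\theta>0$ with $\alpha(1+\theta)>1$. Then

$$k:=\frac{2-\alpha}{\alpha(1+2\theta)}\in(0,1).$$

In Algorithm 2, let $A_1=A_2=0$, $S=-I$ and $\beta_n=(1-k)/2$. We have $\Omega=\{0\}$, $z_n^i=w_n$ and $v_n=-kw_n$. If $x_{n-1}=-x_n$, then

$$x_{n+1}=(1-\alpha)x_n-\alpha k(1+2\theta)x_n=-x_n.$$

The starting points $x_0=1$ and $x_1=-1$ therefore produce the divergent sequence $x_n=(-1)^n$. We make no sharpness claim for Algorithm 1.

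## 5. Conclusion

When $\alpha_n$ is bounded away from zero and $\alpha_n(1+\theta_{n+1})$ stays below a constant less than one, the method of [15] obtains both $x_{n+1}$ and $w_{n+1}$ by averaging $x_n$ and $v_n$. The identity for the squared norm of a convex combination then gives the descent inequality (3.4). Together with the usual one-step estimate, this inequality yields the weak, strong and fixed point theorems of [15], with no monotonicity conditions on the parameters.

## References

[1] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping,* Set-Valued Anal., **9** (2001), 3–11.

[2] A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization,* SIAM J. Optim., **16**(3) (2006), 697–725.

[3] D.P. Bertsekas and J.N. Tsitsiklis, *Parallel and distributed computation: Numerical methods,* Prentice Hall, Englewood Cliffs, 1989.

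[4] R.I. Boţ, E.R. Csetnek and C. Hendrich, *Inertial Douglas–Rachford splitting for monotone inclusion problems,* Appl. Math. Comput., **256** (2015), 472–487.

[5] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space,* J. Optim. Theory Appl., **148**(2) (2011), 318–335.

[6] D. Cortild and J. Peypouquet, *Krasnoselskii–Mann iterations: Inertia, perturbations and approximation,* J. Optim. Theory Appl. (2025), doi:10.1007/s10957-024-02600-5; arXiv:2401.16870.

[7] Q.L. Dong, Y.J. Cho and T.M. Rassias, *General inertial Mann algorithms and their convergence analysis for nonexpansive mappings,* in: Applications of Nonlinear Analysis, Springer, Cham, 2018, 175–191.

[8] T. Jiang, T. Yang, Y. Chi, A. Cutkosky, D. Kallusky, A. Defazio and L. Xiao, *Optimizers through the lens of fixed-point iterations,* arXiv:2612.29715 (2026).

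[9] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems,* Matecon, **12** (1976), 747–756.

[10] P.E. Maingé, *Convergence theorems for inertial KM-type algorithms,* J. Comput. Appl. Math., **219**(1) (2008), 223–236.

[11] J.J. Maulén, I. Fierro and J. Peypouquet, *Inertial Krasnoselskii–Mann iterations,* arXiv:2210.03791 (2022).

[12] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space,* Duke Math. J., **29** (1962), 341–346.

[13] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings,* Bull. Amer. Math. Soc., **73** (1967), 591–597.

[14] B.T. Polyak, *Some methods of speeding up the convergence of iteration methods,* USSR Comput. Math. Math. Phys., **4** (1964), 1–17.

[15] R. Promkam, A. Kheawborisut and W. Khuangsatung, *A modified inertial parallel-type subgradient extragradient method for finding the common solution of variational inequality problems,* Nonlinear Funct. Anal. Appl., **31**(3) (2026), 769–804.

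[16] Y. Shehu, O.S. Iyiola and S. Reich, *A modified inertial subgradient extragradient method for solving variational inequalities,* Optim. Eng., **23** (2022), 421–449.

[17] S. Suantai, P. Peeyada, D. Yambangwai and W. Cholamjiak, *A parallel-viscosity-type subgradient extragradient-line method for finding the common solution of variational inequality problems applied to image restoration problems,* Mathematics, **8**(2) (2020), 248.
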